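# Competitive Charging Station Pricing and the Uniqueness of Hotelling's Mixed Price Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two charging stations on a road set prices, and each plug-in electric vehicle (PEV) minimizes the sum of its bill, a linear travel cost and a waiting cost. When waiting times do not depend on load, this is Hotelling's price game of 1929. That game often has no pure equilibrium, and Osborne and Pitchik could only partly characterize its mixed equilibria in 1987. We prove that, with uniform demand and prices ranging from unit cost to any finite caps, it has exactly one equilibrium at every pair of distinct locations. Costs and waiting times may differ, provided each station is strictly preferred at its own site when both price at cost. Each station's prices fill at most two intervals. With M/G/k queues, every equilibrium converges to the zero-wait equilibrium as each station's capacity grows far beyond total demand. With limited capacities, two identical stations can have three equilibria.

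## I. Introduction

A PEV driver choosing between nearby charging stations weighs price, distance and waiting time. Yuan, Huang and Zhang [1] modeled this market as a two-stage game on a line, in which two stations post prices and the PEVs then select stations. They showed that the selection stage has a unique equilibrium. For the pricing stage, they obtained a unique pure equilibrium under conditions on the best response functions, and reported that one of these conditions can fail in simulations.

The difficulty is already present without congestion. All drivers behind a station face the same difference in travel cost, so a deep enough price cut attracts them all at once. Profits are then neither continuous nor quasiconcave, and stations that are close together must randomize [3]. This is Hotelling's price game [2]. To our knowledge, the uniqueness of its mixed equilibrium has remained open since the work of Osborne and Pitchik [5].

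We address two questions:

- Do the stations' locations and costs determine a single pricing equilibrium, once randomized prices are allowed?
- How does queueing change the answer?

Our results assume uniform demand, linear travel costs, distinct locations, and prices that may go down to unit cost. They also assume that neither station is dominated at its own site (Assumption 1), which always holds in Hotelling's game.

- *Uniqueness:* With fixed waiting times and any finite price caps, there is exactly one equilibrium among all pure and mixed strategies (Theorem 2). Without caps, there is exactly one with finite mean prices (Corollary 1).
- *Structure:* With fixed waiting times, each station uses one band of regular prices and at most one band of discounts. The discount band is a translate of the rival's regular band (Theorem 1).
- *Effect of Queues:* When either station could serve the whole market with a large reserve, all equilibria of the M/G/k model are close to the unique zero-wait equilibrium (Theorem 3). When each can serve only 90% of the market, there can be three equilibria (Theorem 4).

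Section II reviews earlier work, and Section III gives the model. Section IV treats station selection. Sections V and VI treat pricing with fixed waiting times and with queues. Section VII concludes, and the appendices contain the proofs.

## II. Related Work

### A. Pricing with congestion

Price competition between queues was studied by Levhari and Luski [6] and by Chen and Wan [7]. Harks and Schedel [8] studied price and capacity competition with linear congestion. These models have no travel costs. The model of [1] combines queues with travel costs, and its analysis concerns pure prices.

### B. Hotelling's price game

D'Aspremont, Gabszewicz and Thisse [3] found the locations at which a pure equilibrium exists. Dasgupta and Maskin [4] proved that a mixed equilibrium always exists.

The closest work is that of Osborne and Pitchik [5], who treated equal costs and no caps. They discovered the two-interval shape of Theorem 1 and proved that every equilibrium has it for a subset of location pairs. They reduced the search for such an equilibrium to a nonlinear system, which they solved numerically. Our elementary arguments about extreme prices, gaps and atoms are of the kind they used.

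Mixed equilibria have also been found for markets with finitely many consumer types [9], [10]. The usual uniqueness argument for a continuum of types relies on log-concavity [11], which fails here.

### C. Summary

We go beyond [5] in two ways.

1. We establish the two-interval shape at all distinct locations, allowing caps and, under Assumption 1, unequal costs.
2. We prove uniqueness. The proof translates one equilibrium until it touches another, an idea borrowed from the sliding method for elliptic equations [12].

## III. Problem Formulation and Game Model

The road is $[-L,L]$, and the stations are at $x_1<x_2$ in this interval. PEVs appear at rate $\lambda$ per unit length, and each buys $d$ units of energy. Throughout, $j$ denotes the rival of station $i$.

### A. Station selection in Stage II

A PEV at $x$ selects a station minimizing
$$k_l|x-x_i|+k_qq_i+k_pd\,p_i,$$
where $p_i$ is the price, $q_i$ is the mean waiting time, and $k_l,k_q,k_p>0$. We consider two waiting models.

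- *Fixed waiting times:* $q_1$ and $q_2$ are constants.
- *Queues:* Station $i$ has $k_i$ ports, and its charging time has mean $1/\mu_i$ and variance $\sigma_i^2$. At arrival rate $\Lambda_i<k_i\mu_i$,
$$q_i=\frac{1+\mu_i^2\sigma_i^2}{2}\cdot\frac{C(k_i,\Lambda_i/\mu_i)}{k_i\mu_i-\Lambda_i},\tag{1}$$
where $C\le1$ is the Erlang delay probability. This is the M/G/k approximation used in [1]. It is continuous and strictly increasing in $\Lambda_i$, and diverges at capacity. We assume $k_1\mu_1+k_2\mu_2>2L\lambda$.

### B. Pricing in Stage I

Station $i$ has unit cost $e_i$ and chooses $p_i\in[e_i,\bar p_i]$, where $e_i<\bar p_i<\infty$. Its profit is proportional to $p_i-e_i$ times its market share. An *equilibrium* is a Nash equilibrium in Borel probability distributions over prices, so pure equilibria are included.

**Assumption 1.** $\;|k_q(q_2-q_1)+k_pd(e_2-e_1)|<k_l(x_2-x_1)$.

Thus, if both stations price at cost, a driver at either station strictly prefers that station. Hotelling's game has $e_1=e_2$ and $q_1=q_2$.

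Let $T=2k_l(x_2-x_1)$, and define
$$a_1=\frac{L+x_1}{2L},\quad a_2=\frac{L-x_2}{2L},\quad c=\frac{x_2-x_1}{2L},\quad \ell_i=\frac12+\frac{k_q(q_j-q_i)+k_pd(e_j-e_i)}{T}.\tag{2}$$
Then $a_1+a_2+c=1$ and $\ell_1+\ell_2=1$, and Assumption 1 says $\ell_1,\ell_2>0$. In the queueing model, Assumption 1 and (2) are read with $q_1=q_2=0$.

We call $k_pd(p_i-e_i)/T$ the *margin* of station $i$. It ranges over an interval $[0,K_i]$. From now on $p$ denotes a margin, and profit means margin times share.

## IV. PEV Station Selection Game in Stage II

### A. Fixed waiting times

Suppose the margin of station $i$ exceeds its rival's by $z$. The fraction of PEVs that weakly prefer station $i$ is
$$h_i(z)=\begin{cases}1,&z\le-\ell_j,\\ a_i+c(\ell_i-z),&-\ell_j<z\le\ell_i,\\ 0,&z>\ell_i.\end{cases}\tag{3}$$
A *tie* occurs when $h_i(z)+h_j(-z)>1$, that is, at a discontinuity of $h_i$. The indifferent PEVs may then be divided by any Borel rule. Otherwise the share of station $i$ is $h_i(z)$.

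### B. Queues

Let $w(s)=k_q(q_1-q_2)/T$ when the shares are $s$ and $1-s$. The equilibrium share of station 1 satisfies
$$h_1\big((z+w(s))^+\big)\le s\le h_1\big(z+w(s)\big),\tag{4}$$
where the left side denotes a right-hand limit. The function $w$ is continuous and strictly increasing, and diverges when a station reaches capacity. Hence (4) has a unique solution, as in [1], and it is continuous in $z$. By Glicksberg's theorem [13], a game with compact metric action sets and continuous payoffs has a mixed equilibrium. So the pricing game with queues has one.

## V. Pricing Game in Stage I with Fixed Waiting Times

Assumption 1 holds throughout this section.

### A. Expected demand

Let $P_1,P_2$ be independent random margins with supports $X_1,X_2$. When discussing station $i$, we drop its index and write $a=a_i$ and $b=a_j$. Let $R=P_j-\ell_j$ be the margin below which station $i$ takes the whole market. Define
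$$S(r)=\Pr(R\ge r),\quad F=1-S,\quad I(r)=\int_r^\infty S,\quad \Phi(r)=\int_{-\infty}^rF.$$
If station $i$ wins all ties, its expected share at margin $p$ is
$$D(p)=bS(p)+c\int_{p-1}^pS+aS(p-1).\tag{5}$$
Put $n=a+c(1+\mathbb ER)$. Since $\mathbb ER=r+I(r)-\Phi(r)$ for every $r$,
$$D(p)=n-cp+\big[bS(p)-cI(p)\big]-\big[aF(p-1)-c\Phi(p-1)\big].\tag{6}$$

**Lemma 1.** *A pair $(P_1,P_2)$ is an equilibrium if and only if ties have probability zero and, for each station, every point of $X$ maximizes $pD(p)$ on $[0,K]$. In an equilibrium, the maximum $\pi$ is positive and the following hold.*

1. *If $D$ is discontinuous at $p>0$, then $P$ has no mass in $[p,p+\varepsilon)$ for some $\varepsilon>0$.*
2. *Every $p\in X$ satisfies*
$$D(p)\ge cp\,\big(S(p-1)-S(p)\big).\tag{7}$$
*Equality holds if $p<K$ and, for some $\varepsilon>0$, neither $R$ nor $R+1$ has mass in $[p,p+\varepsilon)$.*

Appendix A proves the lemma. In particular, the equilibria do not depend on the tie rule.

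### B. Structure of an equilibrium

**Theorem 1.** *Consider any equilibrium with fixed waiting times under Assumption 1. There are numbers $0<\delta_i\le\beta_i$ such that, with $\zeta_i=\delta_j-\ell_j$ and $\gamma_i=\beta_j-\ell_j$, each station satisfies the following.*

1. *We have $\gamma\le\delta$. The support $X$ is $[\delta,\beta]$ if $\zeta=\gamma$, and $[\zeta,\gamma]\cup[\delta,\beta]$ if $\zeta<\gamma$. In the second case $\zeta>0$ and $b>0$. Only $\beta$ can be an atom.*

2. *We have $\pi=\delta(n-c\delta)\ge c\delta^2$. The function*
$$g(p):=\frac\pi p-n+cp=(\delta-p)\Big(\frac{\pi}{\delta p}-c\Big)\tag{8}$$
*is positive on $(0,\delta)$, and*
$$bS(r)-cI(r)\le g(r)\quad(0<r\le\delta),\tag{9}$$
$$aF(p-1)-c\Phi(p-1)\ge-g(p)\quad(0<p\le K).\tag{10}$$
*Equality holds in (9) on $[\zeta,\gamma]$ if $\zeta<\gamma$, and in (10) on $[\delta,\beta]$.*

3. *$R$ has no mass in $[\beta-1,\zeta)$, and $\omega:=S(\zeta)>0$. With $m=\mathbb E[R\mid R\ge\zeta]$ and $B=(a/c+1+m)/2$,*
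$$\beta=\min\{B,\ \zeta+1,\ K\},\qquad \pi=c\omega\beta(2B-\beta).\tag{11}$$

Appendix B proves the theorem. The interval $[\delta,\beta]$ is the regular band. Each discount in $[\zeta,\gamma]$ is the threshold for taking the whole market from one of the rival's regular prices.

When the corresponding bands are nondegenerate, the equalities in (9) and (10) integrate to
$$I(r)=\frac1b\int_r^\gamma e^{c(t-r)/b}g(t)\,dt,\qquad \Phi(p-1)=-\frac1a\int_\delta^pe^{c(p-t)/a}g(t)\,dt,\tag{12}$$
for $r\in[\zeta,\gamma]$ and $p\in[\delta,\beta]$. Together with the support description, this gives the law of $R$ above and below $\zeta$. Any remaining mass lies at $\zeta$. Thus the six numbers $\delta_i,\beta_i,\pi_i$ determine both strategies.

### C. Existence and uniqueness

**Theorem 2.** *With fixed waiting times and under Assumption 1, the pricing game has exactly one equilibrium, for all locations $x_1<x_2$ and all finite caps $\bar p_i>e_i$.*

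**Corollary 1.** *Under the same assumptions but without caps, exactly one equilibrium has finite mean prices. This applies to Hotelling's original game at every pair of distinct locations.*

Appendix C proves both statements. We make no claim about strategies with infinite mean, which create additional equilibria even in the Bertrand game [14].

## VI. Pricing Game in Stage I with Queues

### A. Ample capacity

We first suppose that either station could serve all PEVs. This is the FULL-FULL scenario of [1].

**Theorem 3.** *Fix $L$, $d$, the locations, the cost parameters and the caps, subject to Assumption 1. Consider a sequence of queueing markets with $k_i\mu_i>2L\lambda$ and*
$$\frac{1+\mu_i^2\sigma_i^2}{k_i\mu_i-2L\lambda}\to0\qquad(i=1,2).$$
*Choose any equilibrium of each market. The strategies converge weakly to the unique equilibrium with zero waiting times, and the normalized profits converge to its profits.*

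The proof is in Appendix D.

### B. Limited capacity

The next example belongs to the MIDDLE-MIDDLE scenario of [1]. It shows that Theorem 2 does not extend to all queueing markets.

**Theorem 4.** *Let $x_2=-x_1=0.9L$. Let the stations be identical, with unit cost $e$, cap $e+2.48\cdot4Lk_l/(k_pd)$, fixed $\mu$ and $\sigma$, and $k$ ports. Choose $\lambda$ so that $k\mu=0.9\cdot2L\lambda$. For all sufficiently large $k$, there are at least three symmetric equilibria with different profits.*

The proof is in Appendix E.

## VII. Conclusion

With fixed waiting times, finite caps and neither station dominated, two stations on a uniformly populated road have exactly one pricing equilibrium. The zero-wait equilibrium is also the limit of all equilibria as queues become short, whereas limited capacities can produce several equilibria. Our analysis does not cover price floors above cost or exact uniqueness for short queues. It also leaves open the choice of locations, which Osborne and Pitchik studied numerically.

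## Appendix A: Proof of Lemma 1

The function $pD(p)$ is left-continuous and upper semicontinuous, with countably many discontinuities. It bounds the true expected profit at $p$, and equals it wherever $D$ is continuous. The supremum of the true profit is therefore $\pi=\max_{[0,K]}pD(p)$. This is positive because $D(p)>0$ for $p<\ell_i$.

Hence station $i$ best responds exactly when, almost surely, its margin is a maximizer and it receives the full share $h_i$. Both stations receive their full shares exactly when there is no tie. The set of maximizers is closed, which gives the characterization.

If $D$ is discontinuous at $p$, an atom of $P$ at $p$ would give a tie with positive probability. The downward jump also excludes maximizers immediately to the right of $p$. This proves item 1.

By (5), the integral term of $D$ has left derivative $-c(S(p-1)-S(p))$, and the other terms are nonincreasing. A small reduction of $p$ is unprofitable, which gives (7). Under the additional hypotheses, $D$ is affine with this slope immediately to the right of $p$. A small increase then gives the reverse inequality. ∎

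## Appendix B: Proof of Theorem 1

Fix an equilibrium. For each station, define
$$\alpha=\min X>0,\quad\beta=\max X,\quad\gamma=\max R=\beta_j-\ell_j,\quad\eta=1+\min R=\alpha_j+\ell_i,$$
where the extremes of $R$ refer to its support. Also put $\omega=S(\beta-1)$ and $s=a+c(\gamma+1-\beta)$. Direct substitution gives
$$s_1+s_2=1,\qquad(\eta_1-\alpha_1)+(\eta_2-\alpha_2)=1.\tag{13}$$

### A. Extreme margins

**Lemma 2.** *We have $\gamma\le\beta\le\gamma+1$, $\eta-1\le\alpha\le\eta$, $S(\beta)=0$ and $\omega>0$. Moreover,*
$$D(\beta)\le s\omega,\qquad c\beta\le s\le a+c.\tag{14}$$
*In particular, $c(\beta-1)\le a$ and $c(\beta_1+\beta_2)\le1$.*

*Proof.* Since $D(\beta)>0$, we have $\beta\le\gamma+1$. The same inequality for the rival reads $\gamma\le\beta$.

If $\alpha<\min R$, then $D=1$ near $\alpha$, so optimality forces $\alpha=K$. This gives $\beta=\alpha<\gamma$, a contradiction. Thus $\alpha\ge\eta-1$, and the rival's version reads $\alpha\le\eta$.

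If $S(\beta)>0$, then $P_j$ has an atom at $\beta_j=\beta+\ell_j$. The function $D_j$ is positive there and zero to the right, contrary to Lemma 1.

Now (5) gives $0<D(\beta)\le s\omega$, and (7) gives $D(\beta)\ge c\beta\omega$. Finally, $\gamma\le\beta$ gives $s\le a+c$. ∎

### B. Length of the support

**Lemma 3.** *For both stations, $\beta\le\alpha+1$.*

*Proof.* Write $v=\beta-1$, so that $cv\le a$ and $S(v)=\omega$. Since $S(\alpha-1)=1$,
$$D(\alpha)\ge a+(b+c)S(\alpha).\tag{15}$$

*Step 1: if $v\le\eta$, then $v\le\alpha$.* Suppose $\alpha<v\le\eta$. From $vD(v)\le\alpha D(\alpha)$ and (5),
$$\frac{v-\alpha}{v}D(\alpha)\le D(\alpha)-D(v)\le b(S(\alpha)-\omega)+c(v-\alpha).$$
Using (15) and $a\ge cv$, we obtain
$$b(S(\alpha)-\omega)\ge(b+c)S(\alpha)\frac{v-\alpha}{v}>0.$$
Hence $S(\alpha)-\omega>S(\alpha)(v-\alpha)/v$, which is equivalent to $S(\alpha)-\omega>\omega(v-\alpha)/\alpha$.

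By (5), $D(\alpha+1)\ge D(\beta)+a(S(\alpha)-\omega)$. Since $a\ge cv>0$,
$$(\alpha+1)D(\alpha+1)>\pi+(v-\alpha)\Big[\Big(a+\frac a\alpha\Big)\omega-D(\beta)\Big]\ge\pi.$$
The last inequality uses $a/\alpha\ge c$ and (14). The margin $\alpha+1<\beta$ is feasible, so this is a contradiction.

*Step 2: if $v>\eta$, then $V:=\eta-\alpha<s$.* By (13) and (14), $0<s<1$. Since $D(v)\ge\omega$, we have $v\omega\le\pi\le\beta s\omega$. Thus $\beta\le1/(1-s)$, and
$$t:=\eta(1-s)/s<v(1-s)/s\le1.$$
Also $D(\eta)\ge\omega+a(1-\omega)$ and $\eta D(\eta)\le\pi\le s\omega/(1-s)$. These give $t(\omega+a(1-\omega))\le\omega$, or
$$(1-\omega)(1-t+ta)\le1-t.\tag{16}$$

Put $y=S(\alpha)\in[\omega,1]$. The inequality $\eta D(\eta)\le\alpha D(\alpha)$ says $VD(\alpha)\le\eta(D(\alpha)-D(\eta))$. By (5) and (15),
$$V\big(y+a(1-y)\big)\le\eta b(y-\omega)+\eta cV(1-\omega).$$
Use $y-\omega\le y(1-\omega)$ and $(1-y)\eta cV(1-\omega)\le(1-y)aV$, and divide by $y$. The result is
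$$V\le\eta(1-\omega)(b+cV).$$

Suppose $V\ge s$. Since $b\le1-s$ and $\eta c<a$, division by $V$ gives $1<(1-\omega)(t+a)$. With (16), this implies
$$1-t+ta<(1-t)(t+a),$$
that is, $(1-t)^2<a(1-2t)$. This is impossible for $0\le a\le1$.

*Step 3.* By (13), the conclusion of Step 2 cannot hold for both stations. So some station $i$ has $v_i\le\eta_i$, and Step 1 gives $\beta_i\le\alpha_i+1$. Then
$$v_j\le\beta_i+\ell_j-1\le\alpha_i+\ell_j=\eta_j,$$
and Step 1 applies to station $j$ as well. ∎

### C. The lowest regular margin

Lemma 3 for the rival says $\gamma\le\eta$. Define $\delta=\min\{\eta,\beta\}$, so that $\max\{\alpha,\gamma\}\le\delta$.

**Lemma 4.** *For both stations, $\delta\in X$, $S(\delta)=0$ and $D(\delta)=n-c\delta\ge c\delta$.*

*Proof.* The last assertion follows from the first two by (6) and (7). The first two hold when $\delta=\beta$. Suppose, then, that the lemma fails for station $i$, so that $\delta=\eta<\beta$.

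We claim that $P_i$ has no mass in some interval $[\eta,\eta+\varepsilon)$. This is clear if $\eta\notin X$. Otherwise $S(\eta)>0$, so $R$ has an atom at $\gamma=\eta$. Then $\beta_j=\alpha_j+1>1$, and Lemma 2 gives $b>0$. So $D$ jumps at $\eta$, and Lemma 1 proves the claim.

Thus $R_j$ has no mass in $[\alpha_j,\alpha_j+\varepsilon)$. Also, $\eta<\beta$ means $\alpha_j<\gamma_j$. Hence $\alpha_j<K_j$ and $R_j+1\ge\eta_j>\alpha_j$. Equality therefore holds in (7) for station $j$ at $\alpha_j$. Since $S_j(\alpha_j)>0$,
$$D_j(\alpha_j)<c\alpha_j.$$
It follows that $D_j(\delta_j)<c\delta_j$, so the lemma fails for $j$ too. Exchanging the stations gives $D_i(\alpha_i)<c\alpha_i$.

On the other hand, (5) gives $D(\alpha)\ge a+c(\eta-\alpha)$ for each station. Summing and using (13), we get $c(\alpha_1+\alpha_2)>1$, contrary to Lemma 2. ∎

Lemma 4 and (6) give (8), the positivity of $g$ on $(0,\delta)$, and inequalities (9) and (10). They also give equality in (9) on $X\cap(0,\delta]$ and in (10) on $X\cap[\delta,\beta]$. In particular, $b>0$ whenever $X$ has a point below $\delta$.

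### D. Gaps and atoms

*(a) If $p\in X$ and $p<\delta$, then $R$ has mass in $[p,p+\varepsilon)$ for every $\varepsilon>0$.* Otherwise, since $R+1\ge\delta$, equality in (7) would give $D(p)\le cp$. But $D(p)\ge D(\delta)\ge c\delta$.

*(b) $P$ has no atom below $\delta$.* An atom at $p<\delta$ would imply $b>0$, so $D_j$ would jump at $p+\ell_j$. Lemma 1 for the rival would then contradict (a).

*(c) $[\delta,\beta]\subseteq X$.* Suppose $(p_0,p_1)$ is a gap whose endpoints lie in $X\cap[\delta,\beta]$. We have $p_1-\ell_i\le\gamma_j\le\delta_j$. By (a) and (b) for the rival, $P_j$ has no mass in $[p_0-\ell_i,p_1-\ell_i)$. So neither $R+1$ nor $R$ has mass in $[p_0,p_1)$, and $D$ is affine on $[p_0,p_1]$. It agrees at both ends with the strictly convex function $\pi/p$. It therefore exceeds $\pi/p$ between them, a contradiction.

*(d) The discount band.* By (a) for the rival,
$$X_j\cap(0,\delta_j)\subseteq[\alpha_j,\gamma_j]\subseteq[\delta-\ell_i,\beta-\ell_i]=[\zeta_j,\gamma_j].$$
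If $\delta=\beta$, the set on the left has at most one point, so it is empty by (b).

If $\delta<\beta$, then $D=\pi/p$ on $[\delta,\beta]$, so $D$ is affine on no subinterval. Hence the support of $R+1$ contains $[\delta,\beta]$, which means $[\zeta_j,\gamma_j]\subseteq X_j$. In this case $a>0$. An atom of $P$ at $p\in[\delta,\beta)$ would make $D_j$ jump at $p-\ell_i$, contrary to Lemma 1. This completes items 1 and 2.

*(e) The highest margin.* We have $\zeta=\min\{\alpha,\gamma\}$, so $\beta\le\zeta+1$. The event $R<\zeta$ is the event $P_j<\delta_j$. On it, (b) and (d) give $R<\beta-1$ almost surely. Thus $S(\zeta)=S(\beta-1)=\omega$, and (5) becomes
$$D(p)=c\omega(2B-p)\qquad(\beta\le p\le\zeta+1).$$
Inequality (7) gives $\beta\le B$. If $\beta<\min\{B,\zeta+1,K\}$, a small increase would be profitable. This proves item 3. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### A. Existence

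For Hotelling's game, existence is due to [4]. We use a limiting argument in the spirit of Simon and Zame [15], which also covers Theorem 3.

**Lemma 5.** *Let $h_1^N,h_2^N$ be continuous share functions with $h_1^N(z)+h_2^N(-z)=1$ and*
$$h_i(z+\varepsilon_N)\le h_i^N(z)\le h_i(z-\varepsilon_N),\qquad\varepsilon_N\to0.$$
*If equilibria of these games converge weakly, their limit is an equilibrium of the game with fixed waiting times, and the profits converge to its profits.*

*Proof.* Realize the margins so that $P_i^N\to P_i$ almost surely, independently for the two stations. Pass to any subsequence along which the profits converge to numbers $\pi_i$.

If $D_i$ is continuous at $p$, the profit from deviating to $p$ converges to $pD_i(p)$. Hence $pD_i(p)\le\pi_i$. Left-continuity extends this to all of $[0,K_i]$. In particular, $\pi_i>0$.

Put $Y_i^N=h_i^N(P_i^N-P_j^N)$ and $Y_i=h_i(P_i-P_j)$. Then $\limsup Y_i^N\le Y_i$ almost surely, so
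$$\pi_i\le\mathbb E[P_iY_i]=\mathbb E[P_iD_i(P_i)]\le\pi_i.$$
Thus $P_i$ is almost surely a maximizer, and $P_i\ge\pi_i$.

Moreover, $\mathbb E[P_i(Y_i-Y_i^N)]\to0$, and the negative part of the integrand tends to zero in $L^1$. Therefore $Y_i^N\to Y_i$ in $L^1$. It follows that $Y_1+Y_2=1$ almost surely, so Lemma 1 applies. ∎

Take $h_i^N(z)$ to be the average of $h_i$ over $[z-1/N,z+1/N]$. Glicksberg's theorem, weak compactness and Lemma 5 give an equilibrium.

### B. Comparing two equilibria

Consider two equilibria, and mark the quantities of the second with tildes. The next two lemmas concern one station. Theorem 1 gives
$$\gamma-\zeta\le\delta,\tag{17}$$
because either $\zeta=\gamma$ or $0<\zeta<\gamma\le\delta$.

**Lemma 6.** *Let $\kappa,\theta>0$ and $\tilde\gamma\le\gamma+\kappa$. Suppose $\tilde g(r+\kappa)\le\theta g(r)$ for $0<r\le\tilde\delta-\kappa$. Then $\tilde I(\zeta+\kappa)\le\theta I(\zeta)$. If $\zeta<\gamma$, then also $\tilde S(\zeta+\kappa)\le\theta S(\zeta)$.*

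*Proof.* If $\zeta=\gamma$ or $\zeta+\kappa>\tilde\gamma$, the relevant left sides vanish. Otherwise $\zeta>0$ and $b>0$. Put $W(r)=\tilde I(r+\kappa)-\theta I(r)$.

On $[\zeta,\tilde\gamma-\kappa]$, the first equilibrium has equality in (9). Subtraction gives
$$b\big(\tilde S(r+\kappa)-\theta S(r)\big)\le cW(r).$$
The left side equals $-bW'(r)$ almost everywhere, so $e^{cr/b}W(r)$ is nondecreasing. Since $W(\tilde\gamma-\kappa)\le0$, we get $W(\zeta)\le0$. The displayed inequality at $r=\zeta$ gives the second claim. ∎

**Lemma 7.** *Let $\kappa>0$, $\tilde\delta\le\delta+\kappa$ and $\tilde\gamma\le\gamma+\kappa$.*

1. *If $\tilde\delta>\kappa$, then $\tilde\pi/\tilde\delta^2<\pi/(\tilde\delta-\kappa)^2$.*
2. *If $\tilde\beta>\kappa$, the hypotheses of Lemma 6 hold with*
$$\theta=\frac{\tilde\pi}{\pi}\Big(1-\frac\kappa{\tilde\beta}\Big)^2.\tag{18}$$

*Proof of item 1.* Suppose it fails. Increasing $\kappa$ preserves the hypotheses, so we may assume
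$$\frac{\tilde\pi}{\tilde\delta^2}=\frac{\pi}{p_0^2}=:\nu,\qquad p_0=\tilde\delta-\kappa\in(0,\delta].$$
The derivative of $\tilde g(p+\kappa)-g(p)$ is
$$\nu\Big(\frac{p_0^2}{p^2}-\frac{(p_0+\kappa)^2}{(p+\kappa)^2}\Big).$$
It is positive before $p_0$ and negative after. The value at $p_0$ is $-g(p_0)\le0$. Therefore
$$\tilde g(p+\kappa)\le g(p)\qquad(p>0).\tag{19}$$

We have $\tilde n-c\tilde\delta=\nu\tilde\delta$ and $n-cp_0\le\nu p_0$. Subtracting gives $c(\mathbb E\tilde R-\kappa-\mathbb ER)\ge\nu\kappa$. Lemma 6 with $\theta=1$ gives $\tilde I(\zeta+\kappa)\le I(\zeta)$. The identity $\mathbb ER=r+I(r)-\Phi(r)$ now yields
$$c\big(\Phi(\zeta)-\tilde\Phi(\zeta+\kappa)\big)\ge\nu\kappa.\tag{20}$$

If $\delta=\beta$, then $\Phi(\zeta)=0$, contradicting (20). So $\delta<\beta$, and hence $a>0$. Put
$$\tau=a/c,\qquad U=\zeta+1-\delta=\delta_j-\zeta_j>0.$$
The rival has equality in (9) at $\zeta_j=\delta-\ell_i\in(0,\delta)$. By (8), $a\ge g_j(\zeta_j)\ge cU^2/\zeta_j$, so
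$$\tau\delta>U^2.\tag{21}$$

We use (21) to bound the density $f(p)=\frac{d}{dp}F(p-1)$ on $[\delta,\beta]$. On this interval,
$$\pi/p=aS(p-1)+cI(p-1).$$
Hence $F(p-1)$ is continuously differentiable there, and $af(p)=\pi/p^2-cS(p-1)$. By (17), $\gamma+1-p\le U+\delta$, so $\pi/p\le cS(p-1)(\tau+U+\delta)$. Since $p\ge\delta\ge p_0$,
$$af(p)\le\frac{\pi}{p^2}\Big(1-\frac{\delta}{\tau+U+\delta}\Big)\le\nu\,\frac{\tau+U}{\tau+U+\delta}.$$
Together with (21), this gives
$$cU\max f\le\nu\,\frac{U(\tau+U)}{\tau(\tau+U+\delta)}<\nu.\tag{22}$$

Let $p_1=\max\{\delta,\beta-\kappa\}$. We claim that
$$\tilde F(p-1+\kappa)\ge F(p-1)\qquad(p\le p_1).\tag{23}$$
For $p\le\delta$, the right side is zero. For $\delta\le p\le\beta-\kappa$, we have $p+\kappa\le K$. Put $Z(p)=\tilde\Phi(p-1+\kappa)-\Phi(p-1)$. Then (10), its equality case and (19) give
$$a\big(\tilde F(p-1+\kappa)-F(p-1)\big)\ge cZ(p).$$
Thus $e^{-cp/a}Z(p)$ is nondecreasing. Since $Z(\delta)\ge0$, we get $Z\ge0$, and (23) follows.

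Finally, use (23), the monotonicity of $F$ and $\tilde F$, and $F(\zeta)=F(\beta-1)$:
$$\begin{aligned}\Phi(\zeta)-\tilde\Phi(\zeta+\kappa)&=\int_{-\infty}^{\zeta+1}\big(F(p-1)-\tilde F(p-1+\kappa)\big)\,dp\\&\le U\big(F(\beta-1)-F(p_1-1)\big)\le U\kappa\max f.\end{aligned}$$
By (22), this contradicts (20).

*Proof of item 2.* There is nothing to check if $\tilde\delta\le\kappa$. Otherwise put $p_0=\tilde\delta-\kappa$ and $\theta_0=(\tilde\pi/\pi)(p_0/\tilde\delta)^2$. Then $\theta_0\le\theta$, and $\theta_0<1$ by item 1. For $0<r\le p_0$ we have $r/(r+\kappa)\le p_0/\tilde\delta$, so
$$\begin{aligned}\tilde g(r+\kappa)&=(p_0-r)\Big(\frac{\tilde\pi}{\tilde\delta(r+\kappa)}-c\Big)\le\theta_0(p_0-r)\Big(\frac{\pi}{p_0r}-c\Big)\\&=\theta_0\big(g(r)-g(p_0)\big)\le\theta g(r).\end{aligned}$$
The last step uses $g\ge0$ on $(0,\delta]$. ∎

### C. Uniqueness

Define
$$\kappa=\max_{i=1,2}\max\{\tilde\delta_i-\delta_i,\ \tilde\beta_i-\beta_i\},$$
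and suppose $\kappa>0$. Lemma 7 applies to both stations. Below, $\theta$ is given by (18) for station $i$.

*Claim 1: if $\tilde\delta_j=\delta_j+\kappa$, then $\delta_j=\beta_j$ and $\tilde\beta_j=\beta_j+\kappa$.*

Suppose $\delta_j<\beta_j$. For station $i$, we then have $0<\zeta<\gamma$ and $\tilde\zeta=\zeta+\kappa$. In particular, $\tilde\beta>\kappa$. Lemmas 6 and 7 give $\tilde\omega\le\theta\omega$ and $\tilde I(\tilde\zeta)\le\theta I(\zeta)$.

Put $p=\tilde\beta-\kappa\in(0,\beta]$. By (11),
$$\frac{\tilde\pi}{\tilde\beta}=\big(a+c(\tilde\zeta+1-\tilde\beta)\big)\tilde\omega+c\tilde I(\tilde\zeta)\le\theta c\omega(2B-p)\le\frac{\theta\pi}{p}.$$
The last inequality holds because $p(2B-p)$ increases up to $B$, and $p\le\beta\le B$. Substituting (18) gives $\tilde\pi\le\tilde\pi(1-\kappa/\tilde\beta)$, a contradiction.

So $\delta_j=\beta_j$. Then $\tilde\beta_j\ge\tilde\delta_j=\beta_j+\kappa$, and equality holds by the definition of $\kappa$.

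*Claim 2: if $\tilde\beta_i=\beta_i+\kappa$, then $\beta_i=\zeta_i+1$ and $\tilde\delta_j=\delta_j+\kappa$.*

Clearly $\beta<K$. Suppose $\beta=B$, and put $\Delta=2(\tilde B-\tilde\beta)\ge0$. By (11) and (18),
$$\tilde m-m=\Delta+2\kappa,\qquad\theta\omega=\tilde\omega\,(1+\Delta/\tilde\beta).$$
Lemmas 6 and 7 give
$$\tilde\omega(\tilde m-\zeta-\kappa)\le\tilde I(\zeta+\kappa)\le\theta I(\zeta)=\theta\omega(m-\zeta).$$
Hence $\Delta+\kappa\le\Delta(m-\zeta)/\tilde\beta$. This is impossible, since $m-\zeta\le\gamma-\zeta\le\delta<\tilde\beta$ by (17).

So (11) forces $\beta=\zeta+1$. Then $\tilde\zeta\ge\tilde\beta-1=\zeta+\kappa$, which proves the claim.

*Conclusion.* By the definition of $\kappa$ and Claim 1, some station $i$ has $\tilde\beta_i=\beta_i+\kappa$. Claims 2 and 1 then give
$$\beta_i=\zeta_i+1=\beta_j+\ell_i,\qquad\tilde\beta_j=\beta_j+\kappa.$$
Repeating the argument for station $j$ gives $\beta_j=\beta_i+\ell_j$. This contradicts $\ell_1+\ell_2=1$.

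Thus $\kappa\le0$. Exchanging the equilibria shows that $\tilde\delta_i=\delta_i$ and $\tilde\beta_i=\beta_i$ for both stations. Item 1 of Lemma 7 now holds for every small positive shift. Letting the shift tend to zero gives $\tilde\pi_i\le\pi_i$, and symmetry gives equality. By (12), the strategies coincide. ∎

### D. Removing the caps

Take $K_1=K_2=1+1/c$. By Lemma 2, the equilibrium margins are at most $1/c$, so a margin above the cap earns nothing. This equilibrium therefore survives the removal of the caps.

Conversely, consider an uncapped equilibrium with finite means. Both profits are positive, and $pD(p)\le p\Pr(R\ge p-1)\to0$ as $p\to\infty$. Hence both supports are bounded. Any two such equilibria are equilibria of one capped game, so they coincide. ∎

## Appendix D: Proof of Theorem 3

By (1), at every possible load,
$$0\le q_i\le\frac{1+\mu_i^2\sigma_i^2}{2(k_i\mu_i-2L\lambda)}.$$
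Hence $\sup|w|\to0$. By (4) and its analogue for station 2, the share functions satisfy the hypotheses of Lemma 5. Every subsequence of equilibria has a weakly convergent further subsequence. Its limit is the equilibrium of Theorem 2, and its profits converge to the corresponding profits. The whole sequence therefore converges. ∎

## Appendix E: Proof of Theorem 4

In this appendix, measure $p_i-e$ in units of $4Lk_l/(k_pd)$, and rescale $w$ accordingly. The cap is then $K=2.48$.

The capacities keep each share in $(0.1,0.9)$, while $a_1=a_2=0.05$. So (4) reads $z=1/2-s-w(s)$. By (1), $w\to0$ locally uniformly on $(0.1,0.9)$ as $k\to\infty$. By monotonicity, the share functions $h^k$ converge uniformly to
$$h^\infty(z)=\min\{0.9,\ \max\{0.1,\ 1/2-z\}\}.$$

### A. An auxiliary game

For $\pi\ge0.2$, consider the zero-sum game on $[0.2,K]^2$ with payoff
$$h^k(p-r)-\frac12-\frac\pi p+\frac\pi r.$$
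It is the zero-sum form, in the sense of Moulin and Vial [16], of a contest with cost $\pi/p$. The payoff is continuous and skew-symmetric, so the value is zero. A strategy $P$ is optimal exactly when, for all $p\in[0.2,K]$,
$$\varphi(p):=\mathbb Eh^k(p-P)-\frac\pi p\ \le\ u:=\frac12-\pi\,\mathbb E\frac1P.$$

The average of $\varphi$ under the law of $P$ equals $u$. If $P$ is optimal and $u=0$, then $p\,\mathbb Eh^k(p-P)\le\pi$, with equality on the support of $P$. Margins below $0.2$ earn less than $\pi$. Hence $P$ is a symmetric pricing equilibrium with profit $\pi$.

Let $\mathcal U_k(\pi)$ be the set of values of $u$ over optimal strategies. These sets are nonempty compact intervals, and the correspondence is locally bounded with closed graph. It therefore contains zero somewhere between any two values of $\pi$ at which its signs differ.

### B. Three sign changes

*At $\pi=0.2$.* For every $k$, we have $u\ge\varphi(K)\ge0.1-0.2/K>0$.

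*At $\pi=0.501^2$, with $k=\infty$.* Take $P=0.501$. On $[0.2,0.901]$, the function $\varphi$ is strictly concave, with maximum $-0.001$ at $0.501$. Beyond $0.901$, it is at most $0.1-\pi/K<-0.001$. So $P$ is optimal. Every optimal strategy is a best reply to $P$, so $P$ is the only one. Here $u=-0.001$.

*At $\pi=0.2604=0.105K$, with $k=\infty$.* Put
$$p_0=\pi/0.505,\qquad t=1-0.505^2/\pi\in(0.020,0.021).$$
Let $P$ equal $p_0$ with probability $1-t$, and $K$ with probability $t$.

On $[0.2,p_0+0.4]$, the function $\varphi$ is strictly concave. Its maximum there is at $p_0$, because $\pi/p_0^2=1-t$. On $[p_0+0.4,K]$, its slope is at least $\pi/K^2-t>0$. Direct calculation gives
$$\varphi(p_0)=\varphi(K)=0.4t-0.005>0.$$
So $P$ is optimal and $u>0$.

Any optimal strategy is a best reply to $P$, and hence is supported on $\{p_0,K\}$. Also, $p_0$ must be a best reply to it. The first-order condition at $p_0$ fixes its mass there at $\pi/p_0^2$. Thus $P$ is the only optimal strategy.

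*At $\pi=K/2$.* For every $k$, we have $u\le0$, since $P\le K$.

Because $h^k\to h^\infty$ uniformly, weak limits of optimal strategies are optimal in the limit game. The two middle signs therefore hold throughout $\mathcal U_k(\pi)$ for all large $k$. This gives symmetric equilibria with profits in each of the disjoint intervals
$$(0.2,\ 0.501^2),\qquad(0.501^2,\ 0.2604),\qquad(0.2604,\ 1.24].\qquad∎$$
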